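# Near-Linear-Time Discrete-to-Continuous Channel Simulation Costs Exactly One Nat

Claude

*Autonomous unpublished manuscript*

## Abstract

The permuted scheme of Rowan, Phan and Khisti simulates any channel with $N$ inputs exactly from a fixed pool of shared samples. It evaluates $N^2$ likelihoods and computes matrix permanents, so large alphabets require an approximation that gives up exactness. We study how far this computation can be reduced, and at what cost in rate. We give an exact scheme that uses $2N-1$ samples, $8N$ likelihood evaluations and $O(N)$ arithmetic operations in the worst case. Its rate is below $I(X;Y)+4.26$ bits for every channel and prior. We then prove lower bounds for all general-purpose exact schemes that select from a pool by evaluating likelihoods, however large the pool. When the number of evaluations is superlinear but $N^{1+o(1)}$, the optimal worst-case penalty over $I(X;Y)$ tends to exactly one nat. The penalty diverges with $o(N)$ evaluations, stays above $0.27$ bits with $o(N^2)$, and vanishes with superquadratically many.

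## 1 Introduction

A channel simulation protocol lets an encoder holding $X\sim P_X$ send a short message from which a decoder produces $Y\sim P_{Y\mid X}(\cdot\mid X)$. The two parties share randomness, and the communication cost is at least $I(X;Y)$. Some applications, such as differential privacy, rely on the law of $Y$ being exactly right. A running time that is bounded in advance is also desirable.

Rowan et al. (2026) obtained both properties when $X$ takes $N$ values. Their *permuted scheme* draws one sample from each conditional distribution, or *mode*, and evaluates every sample under every mode. From this likelihood matrix it computes a target distribution and a prior on the sample index. An exponential race or a polar code then conveys the index.

The obstacle is the alphabet size. The target distribution is a ratio of permanents, and the authors use it up to about $N=16$. At $N=256$ they switch to Sinkhorn iterations, which are inexact and still need the whole matrix. We ask whether the permanent is necessary, and how much of the matrix has to be read. Our contributions are as follows.

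1. We construct an exact scheme, the *renewal scheme*, whose worst-case running time is linear in $N$. Its rate is within a constant of $I(X;Y)$, and its decoder evaluates no likelihoods. At $N=256$ it uses at most $2048$ evaluations, compared with $65536$ for the full matrix.
2. We show that a slightly larger budget lowers the constant to one nat. We prove a matching lower bound for all budgets $N^{1+o(1)}$.
3. We prove that a bounded penalty requires $\Omega(N)$ evaluations, and that a penalty below $0.27$ bits requires $\Omega(N^2)$. Both orders are optimal.

We use $\log$ for base 2 and $\ln$ for base $e$, so one nat is $\log e\approx1.44$ bits. We write $[N]=\{1,\dots,N\}$. Running times count real arithmetic operations, random draws and likelihood evaluations at unit cost.

## 2 Background and Related Work

**One-Shot Channel Simulation.** Greedy rejection sampling (Harsha et al., 2010) and the Poisson functional representation (Li & El Gamal, 2018) attain $I(X;Y)$ up to a logarithmic term. Hill et al. (2026) and Li (2026) sharpen this redundancy. These samplers have random stopping times and use the density ratio against $P_Y$. For a general channel with $N$ inputs, computing that ratio takes $N$ evaluations per proposal, and order $N$ proposals may be needed. The sample complexity bounds of Flamich & Wells (2024) concern the number of proposals. Our bounds allow unlimited proposals and count the evaluations.

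**Multi-Shot Channel Simulation.** Sriramu et al. (2024) used polar codes to simulate binary-output channels. Rowan et al. (2026) extended the method to the index of the permuted scheme. They also showed that, for $N=2$, the penalty vanishes as the number of samples per mode grows. Zhao & Li (2026) treat binary-input symmetric channels by decomposition. Rowan & Khisti (2026) code an importance-resampled index against a uniform prior, as we do. Their scheme is approximate and uses the marginal density.

**Importance Sampling with Mixtures.** Weighting a sample by a mixture density is the balance heuristic of Veach & Guibas (1995). Cheaper versions evaluate only some components, including the one that generated the sample (Elvira et al., 2015; West et al., 2022). Our weights resemble inverse binomial sampling (Haldane, 1945) and rest on the classical stationary renewal process (Feller, 1971, Chapter XI). Exactness comes from two established devices: unbiased random weights (Andrieu & Roberts, 2009) and resampling with a retained reference sample (Andrieu et al., 2010). We add a stopping rule with a hard budget, a rate analysis and the converse results.

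## 3 Channel Simulation with a Likelihood Budget

Let $P_X$ be a known prior with full support on $[N]$. A channel is a family of densities $f_1,\dots,f_N$ with respect to a non-atomic measure $\nu$. Set
$$\bar f=\sum_xP_X(x)f_x,\qquad r(x,y)=\frac{f_x(y)}{\bar f(y)},$$
so that $I(X;Y)=\mathbb E\log r(X,Y)$.

**Definition 1.** A *selection scheme with budget $T$* operates as follows.

1. Shared randomness $W$ specifies finitely or countably many labels $G_i\in[N]$. Given $W$, the pool consists of independent samples $U_i\sim f_{G_i}$. All of these are independent of $X$. The likelihood matrix is $L_{ij}=f_j(U_i)$.
2. The encoder sees $(X,W)$, adaptively reads at most $T$ entries of $L$, and outputs a distribution $p$ on the indices.
3. The decoder sees $W$, adaptively reads at most $T$ entries of $L$, and outputs a prior $q$ on the indices.
4. An index $K\sim p$ is coded against $q$, and the output is $Y=U_K$.

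The scheme is *exact* if $Y\sim f_x$ given $X=x$, for every channel and every $x$. Its *rate* is $R=\mathbb E\,D_{\mathrm{KL}}(p\Vert q)$ and its *penalty* is $R-I(X;Y)$.

The permuted scheme is an exact selection scheme with $T=N^2$, and its rate is $I(X;Y\mid U_1,\dots,U_N)$. Every exact scheme has $R\ge I(X;K\mid W,(U_i))\ge I(X;Y)$. Section 3.3 relates $R$ to message lengths.

We study the optimal worst-case penalty
$$\Delta(N,T)=\sup_{P_X}\ \inf_{\text{exact schemes with budget }T}\ \sup_{\text{channels}}\ \bigl(R-I(X;Y)\bigr).$$
The following theorem collects our results. Its proof is in Appendix C.4.

**Theorem 1.** *Let $N\to\infty$ with $T=T(N)\ge1$.*

- *(a) If $T=o(N)$, then $\Delta(N,T)=(1+o(1))\log(N/T)$.*
- *(b) If $T/N\to\infty$ and $T=N^{1+o(1)}$, then $\Delta(N,T)\to\log e$.*
- *(c) If $T\ge N^{1+\alpha}$ for a fixed $\alpha>0$, then $\limsup\Delta(N,T)<\log e$.*
- *(d) If $T=o(N^2)$, then $\liminf\Delta(N,T)>0.27$.*
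- *(e) If $T/N^2\to\infty$, then $\Delta(N,T)\to0$.*

### 3.1 Renewal Scheme for Exact Simulation in Linear Time

We need a substitute for the weight $r(x,y)$ that avoids computing $\bar f(y)$. Suppose we add up $f_Z(y)$ over random inputs $Z\sim P_X$ until the total exceeds $\kappa f_x(y)$. The number of terms should be about $\kappa r(x,y)$. Since $r(x,\cdot)$ has mean one under $P_Y$, this is cheap on average. Starting the sum at a suitable random offset makes the count exactly unbiased.

Fix an integer $M\ge1$ and reals $\kappa>0$ and $\beta>1$. A *probe sequence* at $y$ is
$$\zeta_t=\xi_1+\dots+\xi_t,\qquad \zeta_0=0,$$
where $\xi_s=f_{Z_s}(y)$ and the $Z_s$ are iid from $P_X$. Different probe sequences use independent draws. Below, the $V_i$ are independent and uniform on $(0,1)$.

**Algorithm 1 (Renewal scheme).**

1. Draw one sample from each mode. Also draw $M-1$ proposals $U_1,\dots,U_{M-1}$ with iid labels $G_i\sim P_X$. The prior $q$ is uniform on all $N+M-1$ samples.
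2. On input $x$, give each proposal a probe sequence $\zeta^{(i)}$ at $U_i$, and define
$$C_i=\#\{t\ge0:\ V_if_{G_i}(U_i)+\zeta^{(i)}_t\le\kappa f_x(U_i)\}.$$
3. Among the first $N$ samples, call the one from mode $x$ the *reference* $U_0$. Give it two probe sequences $\zeta^\pm$, put $h=\kappa f_x(U_0)$, and define
$$C_0=1+\#\{t\ge1:\zeta_t^-\le V_0h\}+\#\{t\ge1:\zeta^+_t\le(1-V_0)h\}.$$
4. Advance all $M$ counters in parallel until they finish or reach the cutoff
$$\tau=\sup\Bigl\{c\in\mathbb Z_{\ge0}:\ \sum_{i=0}^{M-1}\min(C_i,c)\le\beta\kappa M\Bigr\}.$$
5. If $C_0>\tau$, set $p_0=1$. Otherwise set $p_i\propto C_i\mathbf 1\{C_i\le\tau\}$ for $0\le i<M$. All other samples get probability zero.

The cutoff treats the reference and the proposals symmetrically, so stopping early introduces no bias.

**Proposition 1.** *The renewal scheme is exact. It always uses at most $T=(2+\beta\kappa)M$ likelihood evaluations and $O(T+N)$ operations.*

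To state the rate, let $\Phi(1)=\log e$, and for $\theta>1$ let
$$\Phi(\theta)=\min\Bigl\{\Bigl(1-\frac1{8b}\Bigr)\log e,\ \log\Bigl(1+\frac N\theta\Bigr)\Bigr\},\qquad b=\Bigl\lceil\frac{\log(16N)}{\log\theta}\Bigr\rceil.$$

**Theorem 2.** *For every channel, every prior and every $\theta\ge1$, the renewal scheme satisfies*
$$R-I(X;Y)\le\Phi(\theta)+\log\Bigl(1+\frac{2\theta}\kappa\Bigr)+\log\Bigl(1+\frac NM\Bigr)+\log\Bigl(1+\frac\beta{(\beta-1)^2}\Bigr).$$

Both statements are proved in Appendix A. Taking $M=N$, $\kappa=2$, $\beta=3$ and $\theta=1$ gives $2N-1$ samples, $8N$ evaluations and a penalty of at most $\log(7e)<4.26$ bits.

### 3.2 Communication Cost with a Larger Budget

For an integer $m\ge1$, take $M=mN$, $\kappa=m\theta$ and $\beta=m+1$. Proposition 1 and Theorem 2 give
$$\Delta(N,T)\le\Phi(\theta)+\frac{5\log e}{m}\qquad\text{whenever }T\ge4m^3\theta N.\tag{1}$$
In particular, $O(N/\varepsilon^3)$ operations suffice for a penalty of $\log e+\varepsilon$.

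### 3.3 Coding the Index

For one channel use, an exponential race and a Zipf code convey $K$ with expected length at most $R+\log(R+2)+3$; see Rowan et al. (2026, Appendix B.2). With a uniform prior, the transmitted rank can be computed and inverted in linear time.

For $n$ iid uses, draw an independent pool for each use. If $M\ge N$, increasing $M$ by a factor of at most three makes the pool size a power of two. Relabel each pool by a shared uniform cyclic shift, so that $K$ is marginally uniform. Viewing the vector $p$ as the channel input, we have
$$I(p;K)=\log(N+M-1)-\mathbb EH(p)=R.$$

Theorem 4 of Rowan et al. (2026) simulates iid uses of a binary-output channel with side information exactly, at a rate tending to the conditional mutual information. Apply it to the successive bits of $K$, as in their Section 4.2. The result is exact simulation at a rate tending to $R$. Given the offline probability tables, the time is $O(n(T+\log M\log n))$.

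## 4 Lower Bounds on the Penalty

The bounds in this section use a uniform input. They hold for any pool size and any amount of computation, even if the decoder is designed for the hard channel. Proofs are in Appendices B and C.

### 4.1 Sublinear Budgets

If the likelihood matrix is sparse, an encoder with few evaluations rarely finds a usable sample from another mode. The selected sample then reveals the input.

**Theorem 3.** *If $T\ge1$ and $z=N/T\ge4$, then $\Delta(N,T)\ge\log z-\log\log z-6$.*

### 4.2 Near-Linear Budgets

Suppose a sample is much more likely under its generating mode than under the encoder's input. Its row of $L$ might hide many more large entries, and these would change its correct weight. An exact encoder can rarely use such a sample without searching the row.

Our hard channel has many likelihood scales, spaced so that these searches are too expensive. An input at posterior likelihood quantile $F$ can then effectively use only a fraction $F$ of its samples. The average loss approaches $\int_0^1\ln(1/F)\,dF=1$ nat. The proof must also rule out gains from a nonuniform or data-dependent prior $q$.

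**Theorem 4.** *Fix an integer $J\ge2$ and a real $\delta>0$. If $T=o(N^{1+1/(2J-1)})$, then*
$$\liminf_{N\to\infty}\Delta(N,T)\ge\frac{\delta}{e^\delta-1}\bigl(1-e^{-\delta(J-1)}\bigr)\log e.$$

For example, $o(N^{4/3})$ evaluations force a penalty of $1/e$ nats.

### 4.3 Subquadratic Budgets

A constant penalty persists until the budget is comparable to the size of the permuted scheme's matrix. The hard channel is an $N$-ary symmetric channel with erasures, written as a density on $[0,2/5]$:
$$f_x=1+4N\cdot\mathbf 1_{I_x},$$
where the $I_x$ are disjoint intervals of length $3/(20N)$. The decoder cannot cheaply distinguish an erasure from an error, so it gives erasures too much prior mass.

**Theorem 5.** *If $T=o(N^2)$, then $\liminf_{N\to\infty}\Delta(N,T)\ge\frac{23}{20}\log5-\frac{12}5>0.27$.*

## 5 Conclusion

Exact discrete-to-continuous simulation with a fixed running time needs neither permanents nor the full likelihood matrix. Linear time suffices for a constant penalty, and the best constant in near-linear time is one nat. A vanishing penalty requires at least quadratically many evaluations.

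The lower bounds concern the schemes of Definition 1. They do not cover constructions tailored to a known channel, or constructions that reuse samples across channel uses. We have not determined the limiting penalty at $T=N^{1+\alpha}$ for fixed $\alpha\in(0,1)$. As $\alpha\to0$, our bounds place its distance from one nat between orders $\alpha$ and $\alpha\log(1/\alpha)$. We have also not compared the schemes experimentally.

## References

- C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B*, 2010.
- C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, 2009.
- V. Elvira, L. Martino, D. Luengo and M. F. Bugallo. Efficient multiple importance sampling estimators. *IEEE Signal Processing Letters*, 2015.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
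- G. Flamich and L. Wells. Some notes on the sample complexity of approximate channel simulation. *ISIT Workshops*, 2024.
- J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 1945.
- P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 2010.
- S. Hill, F. Alajaji, T. Linder and G. Flamich. Rejection sampling is optimal for relative entropy coding. arXiv:2604.23076, 2026.
- C. T. Li. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397, 2026.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.
- J. Rowan and A. J. Khisti. Polar-coded importance sampling for scalable approximate channel simulation. arXiv:2612.18863, 2026.
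- J. Rowan, B. Phan and A. J. Khisti. Scalable discrete-to-continuous channel simulation for compression and privacy. arXiv:2609.12067, 2026.
- S. M. Sriramu, R. Barsz, E. Polito and A. B. Wagner. Fast channel simulation via error-correcting codes. *NeurIPS*, 2024.
- E. Veach and L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
- R. West, I. Georgiev and T. Hachisuka. Marginal multiple importance sampling. *SIGGRAPH Asia*, 2022.
- J. Zhao and C. T. Li. Finite BSC-decomposition of binary-input symmetric-output channels and applications to channel simulation. arXiv:2610.25794, 2026.

## A Proofs for the Renewal Scheme

### A.1 Proof of Proposition 1

Fix the input $x$. The first step is the Palm identity for a stationary renewal process, which we verify directly.

**Lemma 1.** *The law of $(U_0,C_0)$ has density $(y,c)\mapsto c/\kappa$ with respect to the law of a proposal pair $(U,C)$. In particular, $\mathbb EC=\kappa$.*

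*Proof.* If $f_x(y)=0$, then $C=0$ almost surely given $U=y$. So fix $y$ with $h=\kappa f_x(y)>0$. All counts are finite, since the probes have positive mean $\bar f(y)$.

Given $U=y$, the label equals $j$ with probability $P_X(j)f_j(y)/\bar f(y)$. The offset $Vf_G(y)$ therefore has density $\Pr[\xi_0>a]/\bar f(y)$ at $a\ge0$, where $\xi_0$ is an independent probe. For $c\ge1$,
$$\bar f(y)\Pr[C=c\mid U=y]=\int\Pr[\,0\le a<\xi_0,\ \ a+\zeta_{c-1}\le h<a+\zeta_c\,]\,da.\tag{2}$$

For the reference, consider the event that its two one-sided counts equal $i$ and $c-1-i$. Given $U_0=y$, its probability multiplied by $h$ is
$$\int\Pr[\,\zeta_i^-\le v<\zeta^-_{i+1},\ \ v+\zeta^+_{c-1-i}\le h<v+\zeta^+_{c-i}\,]\,dv.$$
The inequalities force $v\in[0,h]$, so we may integrate over the real line. Substitute $a=v-\zeta_i^-$ inside the expectation. Since the probes are iid, this gives the right side of (2), with $\xi^-_{i+1}$ in the role of $\xi_0$. Summing over the $c$ values of $i$ yields
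$$\kappa f_x(y)\Pr[C_0=c\mid U_0=y]=c\,\bar f(y)\Pr[C=c\mid U=y].\qquad\blacksquare$$

**Exactness.** Let $\mathbb E'$ and $\Pr'$ refer to the law under which all $M$ pairs $(U_i,C_i)$ are iid proposal pairs. By Lemma 1, the true law has density $C_0/\kappa$ with respect to it. Put $\tilde C_i=C_i\mathbf 1\{C_i\le\tau\}$ and $\Sigma=\sum_i\tilde C_i$, with the convention $0/0=0$.

For bounded $\varphi$, write $\varphi_i=\varphi(U_i,C_i)$. Then
$$\mathbb E\varphi_K=\frac1\kappa\mathbb E'\Bigl[C_0\mathbf 1\{C_0>\tau\}\varphi_0+\sum_i\frac{\tilde C_0\tilde C_i}{\Sigma}\varphi_i\Bigr].$$
Both $\tau$ and $\Sigma$ are symmetric in the pairs. Exchanging $0$ and $i$ replaces $\varphi_i$ by $\varphi_0$ in each summand. Hence
$$\mathbb E\varphi_K=\mathbb E'[C_0\varphi_0]/\kappa=\mathbb E\varphi_0.\tag{3}$$
So $(U_K,C_K)$ has the law of $(U_0,C_0)$, and in particular $U_K\sim f_x$.

**Cost.** Determining $\min(C_i,c+1)$ takes at most $2+\min(C_i,c)$ evaluations. A proposal needs $f_x$, $f_{G_i}$ and $\min(C_i,c)$ probes. The reference needs $f_x$ and at most $\min(C_0,c)+1$ probes.

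In round $c=0,1,\dots$, extend the unfinished counters until every $\min(C_i,c+1)$ is known. Stop if these sum to more than $\beta\kappa M$, in which case $\tau=c$. Also stop if all $C_i\le c$, in which case $\tau=\infty$. Either way $p$ is determined.

Round $c$ is entered only if $c\le\tau$, so there are at most $2M+\beta\kappa M$ evaluations in total. Keeping a list of unfinished counters makes the remaining work $O(T+N)$. $\blacksquare$

### A.2 Proof of Theorem 2

Since $q$ is uniform, (3) and Jensen's inequality give
$$R=\log(N+M-1)+\mathbb E\log p_K\le\log(N+M)+\mathbb E\log C_0+\log\mathbb E\frac{p_K}{C_K}.\tag{4}$$

**The effect of the cutoff.** Fix $x$. The ratio $p_K/C_K$ equals $1/\Sigma$ if $C_0\le\tau$, and $1/C_0$ otherwise. By change of measure and symmetry,
$$\mathbb E\frac{p_K}{C_K}=\frac1\kappa\mathbb E'\frac{\tilde C_0}\Sigma+\frac1\kappa\Pr{}'[C_0>\tau]\le\frac1{\kappa M}+\frac1\kappa\Pr{}'[C_0>\tau].$$

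Given $C_0=c$, the event $C_0>\tau$ means $c+\sum_{i\ge1}\min(C_i,c)>\beta\kappa M$. The sum has mean at most $\kappa M$ and variance at most $c\kappa M$. Let $\Xi$ be the centered sum and put $a=(\beta-1)\kappa M$. For $c\le a$,
$$\Pr{}'[C_0>\tau\mid C_0=c]\le\frac{\mathbb E'(c+\Xi)^2}{a^2}\le\frac{c^2+c\kappa M}{a^2}\le\frac{c\beta\kappa M}{a^2}.$$
For $c>a$ the last expression exceeds one, so the bound holds for all $c$. Averaging with $\mathbb E'C_0=\kappa$ gives
$$\mathbb E\frac{p_K}{C_K}\le\frac1{\kappa M}\Bigl(1+\frac\beta{(\beta-1)^2}\Bigr).\tag{5}$$

**The size of the reference count.** Define
$$\psi(x,y)=\frac1{\bar f(y)}\sum_jP_X(j)\min\{f_j(y),\theta f_x(y)\}.$$
Condition on $X=x$ and $U_0=y$. Capping the probes at $\theta f_x(y)$ can only increase $C_0$. By Wald's identity, the capped sum first exceeds a level $v$ after at most $(v+\theta f_x(y))/(\psi\bar f(y))$ steps on average. Apply this at the levels $V_0h$ and $(1-V_0)h$ to get
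$$\mathbb E[C_0\mid X=x,U_0=y]\le(\kappa+2\theta)\frac{r(x,y)}{\psi(x,y)}.$$
Consequently,
$$\mathbb E\log C_0\le I(X;Y)+\log(\kappa+2\theta)+\mathbb E\log\frac1{\psi(X,Y)}.\tag{6}$$
By (4)–(6), it remains to bound the last term by $\Phi(\theta)$.

**Three bounds on $\psi$.** Let $X'$ be a conditionally independent copy of $X$ given $Y$. Write $r=r(X,Y)$ and $r'=r(X',Y)$. Then
$$\psi=\mathbb E[\min(1,\theta r/r')\mid X,Y],\qquad\mathbb E[1/r\mid Y]\le1,\qquad\mathbb Er\le\mathbb E\frac1{P_X(X)}=N.$$

Given $Y$, represent $r$ by its quantile function at a uniform $v\in(0,1)$. We have $\psi\ge\Pr[r'\le\theta r\mid r,Y]\ge v$. Therefore $\mathbb E\ln(1/\psi)\le\int_0^1\ln(1/v)\,dv=1$, which settles $\theta=1$.

For $\theta>1$, partition $[1/4,4N]$ into $b$ intervals whose endpoints have ratio at most $\theta$. Given $Y$, the $j$th interval corresponds to an interval of values of $v$, with length $u_j$ and right endpoint $c_j$. On it we have $\psi\ge c_j$. This improves the preceding integral by at least
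$$\int_{c_j-u_j}^{c_j}\ln\frac{c_j}{v}\,dv\ge\int_{c_j-u_j}^{c_j}(c_j-v)\,dv=\frac{u_j^2}2.$$
Markov's inequality gives $\mathbb E\sum_ju_j=\Pr[1/4\le r\le4N]\ge1/2$. By Cauchy–Schwarz, $\mathbb E\sum_ju_j^2\ge1/(4b)$. Thus $\mathbb E\ln(1/\psi)\le1-1/(8b)$.

Finally, $\min(1,\theta r/r')\ge(1+r'/(\theta r))^{-1}$. Convexity gives $1/\psi\le1+\mathbb E[r'\mid Y]/(\theta r)$, so $\mathbb E[1/\psi]\le1+N/\theta$. Jensen's inequality gives the remaining bound. $\blacksquare$

## B Tools for the Lower Bounds

Fix an exact scheme and a uniform input. Let $\omega$ consist of $W$ and the pool. Define two laws for $(\omega,X,K)$, with the same marginal on $\omega$, by
$$\mathbb P[X=x,K=i\mid\omega]=\frac{p_i}{N},\qquad\mathbb Q[X=x,K=i\mid\omega]=\frac{q_i\,r(x,U_i)}{N},$$
where $p$ is computed on input $x$. Under $\mathbb P$, exactness gives $\mathbb E\log r(X,U_K)=I(X;Y)$. Hence
$$R-I(X;Y)=D_{\mathrm{KL}}(\mathbb P\Vert\mathbb Q).\tag{7}$$
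Since $p_i\le1$, we also have
$$\mathbb E_{\mathbb P}[q_K\,r(X,U_K)]\le1.\tag{8}$$

Given $W$, the rows of $L$ are independent. They remain independent given a party's transcript of reads, because a transcript imposes a separate condition on each row.

### B.1 A Consequence of Exactness

For $\lambda\in[0,\infty)^N$, let $a_i(x,\lambda)$ be the value of $p_i$ on input $x$ when row $i$ of $L$ is overwritten by $\lambda$. The following is an analogue of the partition-of-unity condition in multiple importance sampling.

**Lemma 2.** *For every channel, every $x$ and every $\lambda$, we have $\sum_i\mathbb E[\lambda_{G_i}a_i(x,\lambda)]\le\lambda_x$.*

*Proof.* Fix $\eta\in(0,1)$ and put $\eta'=\eta/(1+\max_j\lambda_j)$. We build a new channel. On the old output space, keep the densities and multiply $\nu$ by $1-\eta$. Adjoin an interval $I_*$ of length $\eta'$ on which $f_j=\lambda_j$ for all $j$. For each $j$, also adjoin an interval of length $\eta-\eta'\lambda_j$ on which $f_j=1$ and the other densities vanish.

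Let $a_i^\eta$ be the analogue of $a_i$ for the new channel. Exactness on $I_*$ gives
$$\eta'\lambda_x=\sum_i\mathbb E[\eta'\lambda_{G_i}a_i^\eta(x,\lambda)].$$
The new pool can be generated by independently keeping each old sample with probability $1-\eta$ and replacing it otherwise. The encoder touches at most $T$ rows, so $\mathbb E[a^\eta_i\mid\omega]\ge(1-\eta)^Ta_i$. Divide by $\eta'$ and let $\eta\to0$. $\blacksquare$

### B.2 Layered Channels

Fix positive integers $n_0,\dots,n_J$ with sum $N$ and $n_0\ge N/2$. Put $\bar n=N-n_0$. An output is a tuple $y=(S,B_0,\dots,B_J)$, where $S$ is real and the *layers* $B_\ell$ partition $[N]$ with $|B_\ell|=n_\ell$.

Under a law $\mu$, let $S$ be uniform on an interval and let the partition be uniform and independent of $S$. Given values $v_0(S)\ge0$ and $v_1(S),\dots,v_J(S)>0$, define
$$f_j(y)=v_\ell(S)\ \text{ for }j\in B_\ell,\qquad\bar f(y)=\frac1N\sum_\ell n_\ell v_\ell(S),\qquad d\nu=\frac{d\mu}{\bar f}.$$
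By symmetry each $f_j$ integrates to one, and the output marginal is $\mu$. In our examples $\nu$ is finite and non-atomic, so the output space can be identified with a real interval carrying Lebesgue measure.

In sample $i$, let $\Gamma_i$ be the layer containing $G_i$, and let $\Lambda_i(x)$ be the layer containing $x$. Let $t_i(x)$ be the number of entries of row $i$ that the encoder reads on input $x$. We write $\Gamma,\Lambda,t$ for their values at $(i,x)=(K,X)$.

**Lemma 3.** *For every $k\in[J]$ and every integer $A\ge2$,*
$$\mathbb P\bigl[\Gamma=k,\ \Lambda\ne k,\ (t+1)n_k\le N/(4A)\bigr]\le2/A.$$

*Proof.* We may assume $n_k\le N/(4A)$. Draw $y\sim\mu$ independently of $\omega$, and let $\lambda$ be its likelihood row. Let $\mathcal H_{i,x}$ be the event that $(t_i(x)+1)n_k\le N/(4A)$ when row $i$ is overwritten by $\lambda$. Given $W$, the sample $U_i$ has law $(f_{G_i}/\bar f)\mu$. The probability in question is therefore
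$$\rho=\sum_{i,x}\mathbb E\Bigl[\frac{v_k}{N\bar f}\mathbf 1\{G_i\in B_k,\ x\notin B_k\}\,\mathbf 1_{\mathcal H_{i,x}}\,a_i(x,\lambda)\Bigr].$$

Choose a uniform subset $B^+\subset B_0$ of size $(A-1)n_k$. Put $B'=B_k\cup B^+$, and obtain $\lambda'$ from $\lambda$ by changing the entries in $B^+$ to $v_k$. Apply Lemma 2 to $\lambda'$ for each $x\notin B'$, where $\lambda'_x=\lambda_x$. Divide by $N\bar f=\sum_x\lambda_x$, sum over these $x$ and average:
$$\sum_{i,x}\mathbb E\Bigl[\frac{v_k}{N\bar f}\mathbf 1\{G_i\in B',\ x\notin B'\}\,a_i(x,\lambda')\Bigr]\le1.$$

Now condition on $\omega$, $S$, $B'$ and the layers other than $B_0$ and $B_k$. This fixes $\lambda'$ and $\bar f$, while $B_k$ is a uniform subset of $B'$ of relative size $1/A$. Hence
$$\sum_{i,x}\mathbb E\Bigl[\frac{v_k}{N\bar f}\mathbf 1\{G_i\in B_k,\ x\notin B'\}\,a_i(x,\lambda')\Bigr]\le\frac1A.\tag{9}$$

Next condition on $\omega$ and $y$, and suppose $\mathcal H_{i,x}$ holds. The set $B^+$ avoids $x$ and all positions read in row $i$ with probability at least $1-(t_i(x)+1)An_k/n_0\ge1/2$. When it does, the encoder behaves identically on $\lambda$ and $\lambda'$. So the left side of (9) is at least $\rho/2$. $\blacksquare$

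Say that a party *exposes* row $i$ if it reads at least $N/2$ of its entries, or reads a position outside $B_0\cup\{G_i\}$.

**Lemma 4.** *A party with budget $T$ exposes at most $4T\bar n/N$ rows in expectation.*

*Proof.* At most $2T/N$ rows receive $N/2$ or more reads. Condition on $W$ and all $(S_i,\Gamma_i)$, and for the analysis let each read also reveal its layer. In an unexposed row, the unread positions other than $G_i$ are exchangeable, and at most $\bar n$ of them lie outside $B_0$.

Consider a new read of such a position that leaves the row with fewer than $N/2$ reads. It is chosen among more than $N/2$ such positions, so it exposes the row with probability at most $2\bar n/N$. Summing over reads gives a total of at most $2T(\bar n+1)/N$. $\blacksquare$

### B.3 Reduction to a Test Function

For an integer $A\ge2$, let $\mathcal E$ be the event that both of the following hold:

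- $q_K\,r(X,U_K)\le A$;
- $\Gamma\in\{0,\Lambda\}$, or $(t+1)n_\Gamma>N/(4A)$.

**Lemma 5.** *Consider exact schemes and layered channels with $J$ fixed and $N\to\infty$. Let $g=g(X,Y)$ take values in a fixed finite set of positive numbers. If $\mathbb E_{\mathbb Q}[g\mathbf 1_{\mathcal E}]\le1+o(1)$ for every fixed $A$, then*
$$R-I(X;Y)\ge\mathbb E_{\mathbb P}\log g-o(1).$$

*Proof.* By (8) and Lemma 3, $\mathbb P[\mathcal E^c]\le(2J+1)/A$. Apply the Donsker–Varadhan inequality $D_{\mathrm{KL}}(\mathbb P\Vert\mathbb Q)\ge\mathbb E_{\mathbb P}\log g'-\log\mathbb E_{\mathbb Q}g'$ with $g'=g(\mathbf 1_{\mathcal E}+\mathbf 1_{\mathcal E^c}/A)$. By (7),
$$R-I(X;Y)\ge\mathbb E_{\mathbb P}\log g-\frac{(2J+1)\log A}A-\log\Bigl(1+o(1)+\frac{\max g}A\Bigr).$$
Let $N\to\infty$ and then $A\to\infty$. $\blacksquare$

## C Proofs of the Lower Bounds and the Main Theorem

### C.1 Proof of Theorem 3

Take $J=1$, $v_0=0$, $v_1=1$ and $n_1=\lfloor z/\log z\rfloor$. Then $z/(2\log z)\le n_1\le N/2$.

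Fix $x$ and condition on $W$ and the encoder's transcript. These determine $p$ and the set of exposed rows. Suppose row $i$ is unexposed and $G_i\ne x$. Either its entry $x$ was read and found to be zero, or that entry is one of a set of exchangeable unread positions that includes a zero. In both cases $f_x(U_i)=0$ has positive conditional probability. Exactness then forces $p_i=0$ almost surely.

Lemma 4 now gives $\mathbb P[X\ne G_K]\le4n_1/z\le4/\log z$. On the other hand, $\mathbb Q[X=G_K]=1/n_1$ for every $q$. By (7) and data processing,
$$R-I(X;Y)\ge\Bigl(1-\frac4{\log z}\Bigr)\log n_1-1\ge\log n_1-5\ge\log z-\log\log z-6.\qquad\blacksquare$$

### C.2 Proof of Theorem 4

**The channel.** Let $d=\lfloor N^{1/(2J-1)}\rfloor$, so that $T=o(dN)$. Put $F_0=0$, and for $\ell\in[J]$ define
$$n_\ell=d^{J-\ell},\qquad F_\ell=e^{-\delta(J-\ell)},\qquad w_\ell=F_\ell-F_{\ell-1},\qquad r_\ell=\frac{Nw_\ell}{n_\ell}.$$
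Let $S$ be uniform on $[0,N]$, and take $v_0=0$ and $v_\ell=e^Sr_\ell$. Then $\bar f=e^S$, and $r(x,y)=r_\ell$ for $x\in B_\ell$. Layer $\ell$ has posterior mass $w_\ell$. The factor $e^S$ hides an entry's layer from a party that sees only its value.

For large $N$ we have $r_1<\dots<r_J$ and $\bar n=O(d^{J-1})=o(N)$. Constants below may depend on $J$, $\delta$ and $A$.

We apply Lemma 5 with $g=1/F_\Lambda$. Note that $\Lambda\ge1$ almost surely under both laws. Under $\mathbb P$,
$$\mathbb E\ln g=\delta\,\mathbb E[J-\Lambda]=\delta\sum_{j=1}^{J-1}e^{-j\delta},$$
which is the claimed bound in nats. It remains to show that $\mathbb E_{\mathbb Q}[g\mathbf 1_{\mathcal E}]\le1+o(1)$.

Define $s_i=\max\{\ell\in[J]:q_ir_\ell\le A\}$, with $s_i=0$ if there is no such $\ell$. On $\mathcal E$ we have $\Lambda\le s_K$. Split $\mathcal E$ into the part $\mathcal E_1$ on which $\Gamma\le\Lambda+J-s_K$ and the remainder $\mathcal E_2$.

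**The encoder's budget makes $\mathcal E_2$ negligible.** Consider a pair $(i,x)$ in $\mathcal E_2$. Write $\ell=\Lambda_i(x)$, $k=\Gamma_i$ and $s=s_i$. Then $k>\ell+J-s\ge\ell$. The definition of $\mathcal E$ gives $t_i(x)\ge N/(8An_k)$ for large $N$. Since $q_i\le A/r_s$,
$$q_ir_\ell\le\frac{Ar_\ell}{r_s}\cdot\frac{8An_k\,t_i(x)}N=O\Bigl(\frac{d^{\,\ell-s+J-k}\,t_i(x)}N\Bigr)=O\Bigl(\frac{t_i(x)}{dN}\Bigr).$$
Sum over $i$ and average over $x$. As $g$ is bounded,
$$\mathbb E_{\mathbb Q}[g\mathbf 1_{\mathcal E_2}]=O\bigl(T/(dN)\bigr)=o(1).\tag{10}$$

**Every size of prior weight contributes equally on $\mathcal E_1$.** Summing over inputs layer by layer gives
$$\mathbb E_{\mathbb Q}[g\mathbf 1_{\mathcal E_1}]\le\mathbb E\sum_iq_i\,\chi(s_i,\Gamma_i),\qquad\chi(s,k)=\sum_{\ell=1}^s\frac{w_\ell}{F_\ell}\mathbf 1\{k\le\ell+J-s\}.\tag{11}$$
Here $0\le\chi\le J$ and $\chi(0,k)=0$. For $1\le\ell\le s$ we have $F_{\ell+J-s}=F_\ell/F_s$. Thus, for every $s\ge1$,
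$$\sum_kw_k\,\chi(s,k)=\sum_{\ell=1}^s\frac{w_\ell F_{\ell+J-s}}{F_\ell}=\frac1{F_s}\sum_{\ell=1}^sw_\ell=1.\tag{12}$$

**The decoder rarely learns the generating layer.** Let $O_i=\ln L_{i,G_i}=S_i+\ln r_{\Gamma_i}$ and $\mathcal I=[\ln r_J,\,N+\ln r_1]$. Call row $i$ *informative* if the decoder exposes it, or reads $L_{i,G_i}$ and finds $O_i\notin\mathcal I$. This is determined by $W$ and the decoder's transcript.

Given $W$, we have $\Pr[O_i\notin\mathcal I]=O(\log N/N)$. A row is independent of the earlier reads when it is first touched. Together with Lemma 4, this bounds the expected number of informative rows by $O(Td^{J-1}/N)$.

A row with $s_i\ge1$ has $q_i\le A/r_1=O(d^{J-1}/N)$. Since $d^{2J-1}\le N$, the informative rows contribute at most
$$O(Td^{2J-2}/N^2)=O\bigl(T/(dN)\bigr)=o(1)$$
to (11).

In any other row, the transcript says only that certain positions lie in $B_0$, and possibly gives a value $O_i\in\mathcal I$. Given $W$, the set $B_0$ is a uniform $n_0$-subset of $[N]\setminus\{G_i\}$, independent of $(S_i,\Gamma_i)$. The joint density of $O_i$ and $\{\Gamma_i=k\}$ equals $w_k/N$ throughout $\mathcal I$. So $\Gamma_i$ still has law $(w_k)$ given $W$ and the transcript.

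These data determine $q_i$ and $s_i$. By (12), the uninformative rows contribute at most $1$ to (11). Combining this with (10) verifies the hypothesis of Lemma 5. $\blacksquare$

### C.3 Proof of Theorem 5

Take $J=1$, $n_1=1$, $v_0=1$ and $S$ uniform on $[0,1]$. If $S\le1/4$, set $v_1=1$ and call the output *flat*. Otherwise set $v_1=1+4N$ and call it *spiked*. This is the channel of Section 4.3. A spiked output has $r=1/5$ on $B_0$ and $r=r_1:=(1+4N)/5$ on $B_1$.

Choose $g$ as follows.

| Case | Limiting probability under $\mathbb P$ | $g$ |
|---|---|---|
| flat | $1/4$ | $5/8$ |
| spiked, $\Lambda=0$ | $3/20$ | $25/8$ |
| spiked, $\Lambda=1$ | $3/5$ | $5/4$ |

Then $\mathbb E_{\mathbb P}\log g\to\frac{23}{20}\log5-\frac{12}5$. We verify the hypothesis of Lemma 5. Call a row *light* if $q_ir_1\le A$, so that $q_i=O(1/N)$.

First consider pairs $(i,x)$ in $\mathcal E$ for which row $i$ is light and spiked, $\Gamma_i=1$ and $\Lambda_i(x)=0$. They have $t_i(x)\ge N/(8A)$ for large $N$. For each $x$ there are $O(T/N)$ such rows. These pairs therefore contribute $O(T/N^2)=o(1)$ to $\mathbb E_{\mathbb Q}[g\mathbf 1_{\mathcal E}]$.

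After removing these pairs, row $i$ contributes $q_i$ times at most

- $5/8$ if it is flat;
- $5/8$ if it is spiked and not light, since $\mathcal E$ then excludes $\Lambda=1$;
- $1+1/(4N)$ if it is spiked and light with $\Gamma_i=1$;
- $13/8+1/(4N)$ if it is spiked and light with $\Gamma_i=0$.

Condition on $W$, the decoder's transcript and all entries $L_{i,G_i}$. A row in which the decoder has read a spike away from $G_i$ is exposed. By Lemma 4, light rows of this kind have expected total prior mass $O(T/N^2)$. Rows that are not light, or that have their spike at $G_i$, contribute at most $q_i(1+1/(4N))$.

In each remaining row, all known entries equal one. Given only $W$, a row is flat with probability $1/4$, and it is spiked with $\Gamma_i=0$ with probability at most $3/20$. Observing further ones can only reduce the odds of a spike. Its conditional probability is therefore at most $3/8$, and the row's conditional mean contribution is at most
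$$q_i\Bigl(\frac58\cdot\frac58+\frac38\cdot\frac{13}8+\frac1{4N}\Bigr)=q_i\Bigl(1+\frac1{4N}\Bigr).$$
Summing over rows gives $\mathbb E_{\mathbb Q}[g\mathbf 1_{\mathcal E}]\le1+o(1)$. $\blacksquare$

### C.4 Proof of Theorem 1

(a) Theorem 3 gives the lower bound. For $T\ge8$, apply Theorem 2 with $M=\lfloor T/8\rfloor$, $\kappa=2$, $\beta=3$ and $\theta=1$. The penalty is at most $\log(N/T)+O(1)$. For $T<8$, draw one sample per mode, select the input's own sample and use a uniform prior. This has rate $\log N\le\log(N/T)+3$.

(b) For the upper bound, use (1) with $\theta=1$ and $m=\lfloor(T/(4N))^{1/3}\rfloor$. Theorem 4 applies for every $J$ and $\delta$. Letting $J\to\infty$ and then $\delta\to0$ gives the matching lower bound.

(c) Use (1) with $\theta=N^{\alpha/2}$ and $m=\lfloor(N^{\alpha/2}/4)^{1/3}\rfloor$. The integer $b$ in the definition of $\Phi$ stays bounded.

(d) This is Theorem 5.

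(e) Use (1) with $m=\lfloor(T/(4N^2))^{1/4}\rfloor$ and $\theta=mN$. Then $0\le\Delta(N,T)\le6\log e/m\to0$. $\blacksquare$
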